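# Safe Policy Improvement with Fewer Trajectories than States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement (SPI) uses trajectories of a baseline policy to return a policy that is worse than the baseline with probability at most $\delta$. We ask how many trajectories it takes to return a *strictly better* one. Suppose that the MDP has $S$ states and effective horizon $H\ge2$, and that some deterministic policy with coverage coefficient $C$ gains $\Delta$ over the baseline. For small $\Delta$ and $\delta$, $C\ge 6$, a known baseline, and $S$ above a polynomial in the other parameters, we show that the answer is
$$\big(S^2H^2C^4\log(1/\delta)/\Delta^4\big)^{1/3}$$
up to absolute constants. This is sublinear in $S$. For MDPs whose only cycles are self-loops, and fixed $\Delta,C,\delta$, we determine the answer at every horizon up to powers of $\log S$. It is $\min\{(SH)^{2/3},S^{6/7}\}$ if the baseline is known, and $S^{6/7}$ if the baseline can only be sampled at deployment. The guarantees concern performance from the initial state. With so little data the gain is necessarily small in the worst case.

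## 1 Introduction

In Batch Reinforcement Learning, a policy is trained on a fixed set of trajectories generated by another policy, the baseline. The state space is often so large that most states never appear in the batch, and most of the others appear once.

Safe Policy Improvement (SPI; Thomas et al., 2015; Petrik et al., 2016) requires that the trained policy be unlikely to perform worse than the baseline. SPI with Baseline Bootstrapping (SPIBB; Laroche et al., 2019) pursues this by changing the policy only where counts are high. With Soft-SPIBB, Nadjahi, Laroche and Tachet des Combes (2019) argued that this is too conservative, and that rarely seen pairs should receive small changes. They also expressed the belief that knowing the baseline policy is more informative than knowing its performance.

Both claims concern the amount of data needed to improve safely at all. A safety bound says nothing about this amount, since returning the baseline is always safe. Guarantees of near-optimality do bound it, but they need data linear in the number of states $S$ (Li et al., 2024).

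Our contribution is to determine this amount in two regimes. With a known baseline and a large enough state space, we obtain it up to absolute constants for arbitrary MDPs. It grows as $S^{2/3}$, a rate that no count threshold above three can reach. For MDPs whose only cycles are self-loops, we obtain its dependence on $S$ and on the horizon at every horizon, up to logarithms. There, about $S^{6/7}$ trajectories always suffice, even if the learner does not know the baseline. Knowing the baseline policy saves a polynomial factor at short horizons, and essentially nothing once the horizon exceeds $S^{2/7}$. Knowing its performance does not change the exponent.

## 2 Background

### 2.1 Markov Decision Processes

An *instance* is a finite MDP $\langle\mathcal X,\mathcal A,P,R,\gamma\rangle$ with initial state $x_0$, together with a stationary baseline $\pi_b$. Let $S=|\mathcal X|$, $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Rewards may be random and are scaled to lie in $[-1/H,1/H]$, so values lie in $[-1,1]$. The batch consists of independent trajectories of $\pi_b$ from $x_0$.

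Policies may be randomized and may depend on past states and actions. We write $\rho(\pi)$ for the expected discounted return and $d^\pi(x,a)=\sum_t\gamma^t\Pr_\pi(x_t=x,a_t=a)$ for the occupancy, with $d^\pi(x)=\sum_ad^\pi(x,a)$. The symbols $V$, $Q$, $A=Q-V$ and $d$ refer to the baseline.

An MDP is *forward* if its states can be ordered so that every transition goes to the same state or to a later one. The learner need not know the order. MDPs whose state records the stage of a finite-horizon task are forward.

We consider two kinds of access to the baseline.

- **Known baseline.** The learner is given $\pi_b$.
- **Black-box baseline.** The learner is given only $\rho(\pi_b)$. At each step, the deployed policy receives two independent draws from $\pi_b(\cdot|x_t)$.

Throughout, $\delta\le1/16$, $L=\log(2/\delta)$, and $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. The letters $c,c',c''$ denote positive absolute constants that may change between occurrences.

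### 2.2 Safe Policy Improvement with Soft Baseline Bootstrapping

SPIBB copies the baseline on pairs seen fewer than $N_\wedge$ times. Soft-SPIBB instead imposes $\sum_ae(x,a)|\pi(a|x)-\pi_b(a|x)|\le\epsilon$, where the error $e$ decreases with the count. Scholl et al. (2022) showed that the assumption behind its multi-step bound fails in general, and proposed a corrected variant. Sharma et al. (2025) defer to an unknown baseline outside well-visited states. These results bound the possible loss, and do not say when the gain is positive.

High Confidence Policy Improvement (Thomas et al., 2015) tests a candidate on held-out data. Our first algorithm follows that template, with a candidate that passes the test as early as possible.

The closest formulation to ours is that of Bastani et al. (2026). In a one-step treatment model, they distinguish finding an optimal policy, finding an improving policy, and testing whether one exists. We study the second problem in MDPs. Kong et al. (2020) estimate the optimal value of a linear contextual bandit from sublinear data, without returning a policy.

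### 2.3 Distribution Testing

At constant accuracy, testing whether two distributions on $S$ points are equal takes $\Theta(S^{2/3})$ samples (Chan et al., 2014). Diakonikolas et al. (2021) found the optimal dependence on the confidence. Testing conditional independence of two bits given an $S$-valued variable takes $\Theta(S^{6/7})$ samples (Canonne et al., 2018).

Our two exponents come from these problems. We borrow two techniques from this literature and from Diakonikolas and Kane (2016): down-weighting frequent points with a pilot sample, and hiding moment-matched light points among heavy ones. What is added here is the passage between testing and improving, the sharp dependence on horizon and coverage, and a sublinear algorithm that does not pay for the horizon.

## 3 Safe Policy Improvement with Fewer Trajectories than States

**Definition 1.** An algorithm is *$\delta$-safe* on a class of instances if its output satisfies $\Pr(\rho(\hat\pi)<\rho(\pi_b))\le\delta$ on every instance of the class.

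**Definition 2.** An instance is *$(\Delta,C)$-improvable* if some deterministic stationary policy $\pi$ has $\rho(\pi)\ge\rho(\pi_b)+\Delta$ and $d^\pi(x,a)\le C\,d(x,a)$ for all $(x,a)$. We write $\Gamma=\Delta/C$.

**Definition 3.** The *sample complexity* $n^*$ of a class is the least number of trajectories with which some $\delta$-safe algorithm achieves $\Pr(\rho(\hat\pi)>\rho(\pi_b))\ge2/3$ on every $(\Delta,C)$-improvable instance of the class. Our classes have at most $S$ states, horizon $H$, and arbitrary finite action sets.

### 3.1 Theoretical sample complexity bounds

All proofs are in Appendix A. The notation $\tilde\Theta$ hides powers of $\log S$ and factors depending on the parameters declared fixed.

**Theorem 1.** Let $0<\Delta\le1/30000$ and $C\ge6$.

1. For arbitrary MDPs with a known baseline, if $S\ge c(H/\Gamma)^4L^2$, then, with absolute implied constants,
$$n^*=\Theta\big((S^2H^2L/\Gamma^4)^{1/3}\big).$$
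2. For forward MDPs, fixed $\Delta,C,\delta$ and large $S$, uniformly over all $H\ge2$,
$$n^*=\tilde\Theta\big(\min\{(SH)^{2/3},S^{6/7}\}\big)\ \text{ (known)},\qquad n^*=\tilde\Theta(S^{6/7})\ \text{ (black box)}.$$
3. For arbitrary MDPs with a black-box baseline, fixed $\Delta,C,\delta,H$ and large $S$, $n^*=\tilde\Theta(S^{6/7})$.

Theorem 1 follows from three non-asymptotic results. The two upper bounds need no restriction on $\Delta$ or $C$, and their algorithms do not take these as inputs.

**Theorem 2 (known baseline).** Pseudo-code 1 uses $3n$ trajectories and is $\delta$-safe on all instances. Let $k=\min(n,S)$ and $\ell=\log(24nSH)$. If the instance is $(\Delta,C)$-improvable and
$$\frac{nk\Gamma^2}{SH}\ge c\big(\sqrt{kL}+HL\ell^3\big),\tag{1}$$
then with probability at least $2/3$,
$$\rho(\hat\pi)-\rho(\pi_b)\ge\frac{k\Gamma^2}{1200\,SH^2\ell^3}.$$

**Theorem 3 (black-box baseline).** Pseudo-code 2 uses $4n$ trajectories and is $\delta$-safe on forward instances. If a forward instance is $(\Delta,C)$-improvable and
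$$n\ge c\,\frac{S^{6/7}\log^5(8nS/\delta)}{\delta\,\Gamma^2},\tag{2}$$
then $\rho(\hat\pi)>\rho(\pi_b)$ with probability at least $1-\delta$. A time-indexed variant has both properties on arbitrary instances, with $S$ replaced by $S\lceil H\log(nH)\rceil$.

**Theorem 4 (lower bound).** Let $0<\Delta\le1/30000$, $C\ge6$ and $S\ge c'C$. For forward MDPs with $\lfloor C/3\rfloor$ actions and a known baseline,
$$n^*\ge c\min\Big\{\big(S^2H^2L/\Gamma^4\big)^{1/3},\ \big(S^6L/\Gamma^8\big)^{1/7},\ S\Big\}.$$
With a black-box baseline, the bound holds with the first term removed from the minimum.

*Remark 1.* Self-loops explain why a long horizon erases the value of knowing $\pi_b$. In a state with a self-loop, the informative action is the last one taken there. Its distribution depends on the unknown exit probabilities, even when $\pi_b$ is known.

*Remark 2.* For MDPs with longer cycles and fixed $\Delta,C,\delta$, the known-baseline rate $(SH)^{2/3}$ is tight whenever $H\le S^{2/7}$. For such MDPs we do not determine the rate at longer horizons, nor the dependence on $H$ with a black-box baseline.

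### 3.2 Algorithms

Both algorithms estimate the policy gradient $\theta(x,a)=d(x,a)A(x,a)$, and then make a soft change to the baseline. Write $\theta_x=\theta(x,\cdot)$. For a nonzero $w\in\mathbb R^{\mathcal X\times\mathcal A}$ with $B=\|w\|_\infty$, and $s\in[0,1]$, define the *tilt*
$$\pi_{w,s}(a|x)=\pi_b(a|x)\Big(1+\frac s{2B}\Big[w(x,a)-\sum_{a'}\pi_b(a'|x)w(x,a')\Big]\Big).$$
A tilt can be run with a black box. Draw $a$, and replace it by the second draw with probability $s(B-w(x,a))/(2B)$.

**Lemma 1.** (a) A $(\Delta,C)$-improvable instance has $\sum_x\|\theta_x\|\ge\Gamma$. (b) If $\langle w,\theta\rangle\ge G>0$ and $s=\min\{1,G/(4BH^2)\}$, then $\rho(\pi_{w,s})>\rho(\pi_b)$.

Part (a) is gradient domination as in Mei et al. (2020). Part (b) is the conservative step of Kakade and Langford (2002).

Both algorithms cut each trajectory after an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. Its *outcome* is $Y=Hr_T\in[-1,1]$.

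**Tilt-and-Test:** The first algorithm divides the REINFORCE estimate (Williams, 1992) by a softened count. A state seen once is changed too, although that change alone could never be certified. Only the total effect is tested.

> **Pseudo-code 1: Tilt-and-Test**
>
> **Input:** $\pi_b$, $\delta$, three folds of $n\ge3$ cut trajectories.
>
> 1. Set $k=\min(n,S)$ and $T_0=\lceil H\log(nH)\rceil$. For each trajectory, let $N(x)$ count the visits to $x$ at times $t\le\min(T,T_0-1)$. Let $\Psi(x,a)$ be the sum of $\mathbf 1[a_t=a]-\pi_b(a|x)$ over these visits.
> 2. Let $N_1(x)$ be the total of $N(x)$ over fold 1. Set $w(x,a)=\sum_{\text{fold }2}Y\Psi(x,a)\big/\big(N_1(x)+nH/k\big)$ and $B=\|w\|_\infty$.
> 3. On fold 3, compute the mean $\bar X$ and unbiased sample variance $\hat v$ of $X=Y\langle w,\Psi\rangle$. Set $G=\bar X-\sqrt{2\hat vL/n}-15BT_0L/n$.
> 4. If $G\le0$, return $\pi_b$. Otherwise return the policy that uses $\pi_{w,1}$ at one uniformly random time in $\{0,\dots,T_0-1\}$, and $\pi_b$ at all other times.

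If a stationary policy is required, step 4 may return the tilt of Lemma 1(b). Safety and strict improvement still hold, with a smaller guaranteed gain.

**Merge-and-Test:** The noise of $Y\Psi$ grows with the horizon. The second algorithm removes this growth by merging trajectories into a maximum likelihood model.

In a forward MDP, each state $x$ visited by a cut trajectory has one *exit* $(a,y)$. Here $a$ is the last action taken in $x$, and $y$ is the next state, or the number $Y$ if the trajectory is cut in $x$. In a mini-batch of $b$ trajectories, let $N_x$ be the number of exits from $x$. Define $\hat V$ by backward induction: $\hat V(Y)=Y$, and $\hat V(x)$ is the average of $\hat V(y)$ over the exits from $x$. With $e_a$ the unit vector of action $a$, set
$$Z_x=N_x\sum_{\text{exits }(a,y)\text{ from }x}e_a\big(\hat V(y)-\hat V(x)\big).\tag{3}$$

> **Pseudo-code 2: Merge-and-Test**
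>
> **Input:** $\delta$, four folds of $n$ cut trajectories, with $n$ a power of two.
>
> 1. Set $\ell=\log(8nS/\delta)$ and $n_1=\lceil S^{6/7}\rceil$. If $n<\max(2n_1,32\ell)$, return the baseline. Let $\bar b$ be the largest power of two not exceeding $n/(16\ell)$.
> 2. Let $\hat h_x$ be the fraction of fold 1 that visits $x$. The *level* of $x$ is the largest $b\in\{2,4,\dots,\bar b\}$ with $b\hat h_x\le2$.
> 3. Form $n_1$ disjoint pairs in fold 1, and *mark* the last common state of each pair. Group the states by level and by whether they are marked.
> 4. For each group $U$, of level $b$:
>    - Set $\kappa=1$ if $U$ is marked or $b=\bar b$, and $\kappa=\min(1,b^3\ell/n_1)$ otherwise.
>    - Set $F=(b/n)\sqrt{b\kappa\ell^3}$ and $\tau=c_0\ell F/\delta$, where $c_0$ is a large absolute constant.
>    - Split fold $j\in\{2,3,4\}$ into mini-batches of size $b$. Let $Z^{(j)}$ be the average of their vectors (3), set to zero outside $U$.
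>    - If $\langle Z^{(2)},Z^{(3)}\rangle\ge2\tau$ and $Z^{(4)}\ne0$, return the tilt of Lemma 1(b) with $w=Z^{(4)}$ and $G=\tau/(8b)$.
> 5. Return the baseline.

**Complexity Analysis:** Both algorithms read $O(nH)$ transitions in expectation. The first makes one pass over them. The second performs one backward induction per mini-batch, for $O(\log n)$ mini-batch sizes.

## 4 Comparison with Count Thresholds

A simple domain shows what thresholds cost and how large a gain is possible. The initial state leads uniformly to one of $m=S-3$ states. In each of them, one of two actions leads to an absorbing state of value $1$, and the other to an absorbing state of value $-1$. There are no other rewards. The baseline is uniform in these $m$ states and deterministic elsewhere. Every such instance is $(1/4,2)$-improvable.

**Proposition 1.** Consider this domain with $n$ trajectories.

1. An algorithm that keeps the baseline in states seen fewer than $N_\wedge$ times needs $n\ge\frac23m^{1-1/N_\wedge}$ to improve strictly with probability $2/3$.
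2. For every algorithm, safe or not, there is an instance on which the gain exceeds $n/m$ with probability at most $1/2$.

The threshold $N_\wedge=10$ used in the benchmark of Nadjahi et al. thus requires order $S^{0.9}$ trajectories. Part 2 shows that the gain in Theorem 2 has the best possible dependence on $n/S$ for $n\le S$, up to logarithms, when $\Delta\le1/4$, $C\ge2$ and $H$ are fixed.

## 5 Conclusion

A baseline can be safely improved long before most states have been seen, by making many soft changes and certifying them together. We determined the required number of trajectories for known baselines in large MDPs, and its exponent at every horizon in forward MDPs. The main question left open is whether $\tilde O(S^{6/7})$ trajectories suffice at every horizon when the MDP has longer cycles.

## References

- Bastani, H., Bastani, O., Chen, S. (2026). A hierarchy of policy learning problems. arXiv:2607.03385.
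- Canonne, C., Diakonikolas, I., Kane, D., Stewart, A. (2018). Testing conditional independence of discrete distributions. STOC.
- Chan, S.-O., Diakonikolas, I., Valiant, G., Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. SODA.
- Diakonikolas, I., Gouleakis, T., Kane, D., Peebles, J., Price, E. (2021). Optimal testing of discrete distributions with high probability. STOC.
- Diakonikolas, I., Kane, D. (2016). A new approach for testing properties of discrete distributions. FOCS.
- Grünewälder, S., Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. Machine Learning.
- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. ICML.
- Karlin, S., McGregor, J. (1959). Coincidence probabilities. Pacific J. Math.
- Kong, W., Valiant, G., Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. AISTATS.
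- Laroche, R., Trichelair, P., Tachet des Combes, R. (2019). Safe policy improvement with baseline bootstrapping. ICML.
- Li, G., Shi, L., Chen, Y., Chi, Y., Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. Ann. Statist.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math.
- Maurer, A., Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. COLT.
- Mei, J., Xiao, C., Szepesvári, C., Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. ICML.
- Nadjahi, K., Laroche, R., Tachet des Combes, R. (2019). Safe policy improvement with soft baseline bootstrapping. arXiv:1907.05079.
- Petrik, M., Ghavamzadeh, M., Chow, Y. (2016). Safe policy improvement by minimizing robust baseline regret. NeurIPS.
- Scholl, P., Dietrich, F., Otte, C., Udluft, S. (2022). Safe policy improvement approaches and their limitations. arXiv:2208.00724.
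- Sharma, A., Benac, L., Parbhoo, S., Doshi-Velez, F. (2025). Decision-point guided safe policy improvement. AISTATS.
- Thomas, P., Theocharous, G., Ghavamzadeh, M. (2015). High confidence policy improvement. ICML.
- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning.

## A Proofs

### A.1 Preliminaries

Telescoping $\gamma^tV(x_t)$ gives, for every policy,
$$\rho(\pi)-\rho(\pi_b)=\sum_{x,a}d^\pi(x,a)A(x,a).\tag{4}$$
Since $|Q|\le1$, its variance under $\pi_b(\cdot|x)$ is at most $1$, so $\sum_a\pi_b(a|x)|A(x,a)|\le1$. Since $T$ is memoryless,
$$\mathbb E[Y\mid T\ge t,\ \text{history up to }a_t]=Q(x_t,a_t).\tag{5}$$

Besides the usual Chernoff bounds, we use two inequalities for the mean $\bar X$ of $n$ independent copies of $X$.

- If $X\ge0$, then $\Pr(\bar X\le\mathbb EX-u)\le\exp(-nu^2/(2\mathbb EX^2))$ (Maurer, 2003).
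- If $X$ lies in an interval of length $r$, then with probability at least $1-\delta$, $\mathbb EX\ge\bar X-\sqrt{2\hat vL/n}-7rL/(3(n-1))$, where $\hat v$ is the unbiased sample variance (Maurer and Pontil, 2009).

**Proof of Lemma 1.** (a) By (4),
$$\Delta\le\sum_xd^\pi(x,\pi(x))A(x,\pi(x))\le C\sum_x|\theta(x,\pi(x))|.$$

(b) Let $\alpha(x)=\sum_a\pi_{w,1}(a|x)A(x,a)=\frac1{2B}\sum_a\pi_b(a|x)w(x,a)A(x,a)$. Then $|\alpha|\le1/2$. Since $\pi_{w,s}=(1-s)\pi_b+s\pi_{w,1}$, coupling gives $\|d^{\pi_{w,s}}-d\|_1\le\sum_t2st\gamma^t\le2sH^2$. By (4), the gain is
$$s\sum_xd^{\pi_{w,s}}(x)\alpha(x)\ge\frac{s\langle w,\theta\rangle}{2B}-s^2H^2\ge\frac{sG}{4B}>0.\qquad\square$$

### A.2 Proof of Theorem 2

Let $d_0(x)=\mathbb EN(x)=\sum_{t<T_0}\gamma^t\Pr(x_t=x)$ and $\theta^0(x,a)=d_0(x)\pi_b(a|x)A(x,a)$. Then $\|\theta-\theta^0\|_1\le H\gamma^{T_0}\le1/n$.

By (5), $\mathbb E[Y\Psi]=\theta^0$. The terms of $\Psi$ are martingale differences, so for every fixed $u$,
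$$\mathbb E\langle u,\Psi\rangle^2\le\sum_xd_0(x)\|u_x\|^2,\qquad\mathbb E\|\Psi_x\|^2\le d_0(x).\tag{6}$$
From any visit, the expected remaining length of the cut trajectory, that visit included, is $H$. Hence $\mathbb EN(x)^2\le2Hd_0(x)$.

**Safety.** Given folds 1 and 2, $X$ has mean $\langle w,\theta^0\rangle$ and $|X|\le2BT_0$. As $28/(3(n-1))\le14/n$, the Maurer–Pontil bound gives $\langle w,\theta^0\rangle\ge G+B/n$ with probability at least $1-\delta$. By (4), the policy returned when $G>0$ gains exactly
$$\langle w,\theta^0\rangle/(2BT_0),\tag{7}$$
which is positive on this event. On the same event $\langle w,\theta\rangle\ge G$, which covers the stationary variant.

**Improvement.** Define
$$W_x=\Big(\frac{N_1(x)}n+\frac Hk\Big)^{-1},\quad\omega_x=W_xd_0(x),\quad y_x=\frac{kd_0(x)}H,\quad g=\sum_xW_x\|\theta^0_x\|^2.$$
We have $\omega_x\le y_x$ and $\sum_xy_x\le k$. Maurer's inequality gives
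$$\Pr(\omega_x>2)\le\Pr\big(N_1(x)\le nd_0(x)/2\big)\le e^{-nd_0(x)/(16H)}\le e^{-y_x/16}.$$
In particular $\mathbb E\omega_x^2\le2y_x+y_x^2e^{-y_x/16}\le8y_x$.

We list eight events. Each fails with probability at most $1/24$, so all hold with probability at least $2/3$.

1. $\sum_xN_1(x)\le24nH$, by Markov's inequality.
2. $\sum_x\omega_x^2\le192k$, by Markov's inequality.
3. $\max_x\omega_x\le16\ell$, by a union bound over the states with $y_x>16\ell$.
4. $N_2(x)\le2N_1(x)+3T_0\ell$ for all $x$, where $N_2$ is the total of $N$ over fold 2. Indeed, $0\le N(x)\le T_0$ and convexity give
$$\mathbb Ee^{(N_2(x)-2N_1(x))/(3T_0)}\le\exp\Big(\frac{nd_0(x)}{T_0}\big(e^{1/3}+e^{-2/3}-2\big)\Big)\le1.$$
5. $\langle w,\theta^0\rangle\ge g-\sqrt{24g\max_x\omega_x/n}$. Given fold 1, the left side has mean $g$, and variance at most $g\max_x\omega_x/n$ by (6).
6. $v:=\sum_xd_0(x)\|w_x\|^2\le24\big(g\max_x\omega_x+\sum_x\omega_x^2/n\big)$. Given fold 1, (6) yields $\mathbb E\|w_x\|^2\le W_x^2(\|\theta_x^0\|^2+d_0(x)/n)$.
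7. $\bar X\ge\langle w,\theta^0\rangle-\sqrt{24v/n}$, because $\mathbb EX^2\le v$ given folds 1 and 2.
8. $\hat v\le24v$, for the same reason.

Condition (1) implies $\Gamma\ge2/n$, so $\sum_x\|\theta_x^0\|\ge\Gamma/2$. By event 1 and Cauchy–Schwarz,
$$g\ge\frac{(\Gamma/2)^2}{\sum_x1/W_x}\ge\frac{k\Gamma^2}{100SH}.$$
We have $|w(x,a)|\le N_2(x)/(N_1(x)+H)$ and $T_0\le H\ell$. Event 4 therefore gives $BT_0\le3H\ell^3$. The other events then yield
$$nG\ge ng-c'\big(\sqrt{L\ell\,ng}+\sqrt{kL}+HL\ell^3\big).$$
If the constant in (1) is large enough, then $G>0$ and $\langle w,\theta^0\rangle\ge g/2$. By (7), the gain is at least $g/(12H\ell^3)$. $\square$

### A.3 Proof of Theorem 3

In a forward MDP, the exits of a cut trajectory form a Markov chain that never revisits a state. Let $h_x$ be the probability of visiting $x$, and ignore states with $h_x=0$. Let $q_x$ be the probability that $x$ is the last common state of two independent trajectories.

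Put $V(Y)=Y$. For the exit $(a,y)$ from $x$, let
$$\phi_x=\mathbb E\big[e_a(V(y)-V(x))\big],\qquad\sigma_x^2=\mathbb E\big[(V(y)-V(x))^2\big].$$
Then $\|\phi_x\|\le\sigma_x$. Along the chain, $V$ is a martingale bounded by $1$. Hence, from any starting state,
$$\mathbb E\sum_{x\text{ visited}}\sigma_x^2\le1.\tag{8}$$

By (5), each visit to $(x,a)$ gives $Y-V(x)$ conditional mean $A(x,a)$. The event that the cut trajectory then stays in $x$ contributes zero to this mean. Summing over visits shows that $\theta_x=h_x\phi_x$. In particular $\|\theta_x\|\le h_x$.

**Lemma 2.** Let $b\ge2$ and $bh_x\le4$ for all $x\in U$. Let $Z$ be the vector (3), set to zero outside $U$. For $x\in U$ and every fixed $w$ supported on $U$:

- (a) $\mathbb EZ_x=b(b-1)h_x\theta_x$;
- (b) $\mathbb E\|Z\|^2\le c\,b\ell^3$;
- (c) $\operatorname{Var}\langle w,Z\rangle\le c\sum_x(bh_x)^2\|w_x\|^2$;
- (d) $\operatorname{Var}\langle w,Z\rangle\le c\,b^3\sum_xq_x\|w_x\|^2$.

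The proof writes $Z$ as the conditional expectation of two different Monte Carlo statistics. Viewing acyclic maximum likelihood estimates as such conditional expectations is due to Grünewälder and Obermayer (2011). Part (d) uses the path exchange of Karlin and McGregor (1959).

*Proof.* Let $\mathcal E$ record the multiset of exits at each state. Generate the mini-batch state by state in forward order. At $x$, draw $N_x$ independent exits and assign them uniformly at random to the trajectories present. The numbers $N_x$ depend only on earlier multisets. So, given $\mathcal E$, the assignments are independent and uniform.

It follows that, given $\mathcal E$, the trajectory using an exit $(a,y)$ continues as the empirical chain, and its outcome has mean $\hat V(y)$. Likewise each trajectory follows the empirical chain from $x_0$, so this chain visits $x$ with probability $N_x/b$.

Write $x\in i$ if trajectory $i$ visits $x$, and $a_i(x)$ for its exit action. Define
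$$R_x=\sum_{i\ne j}\mathbf 1[x\in i,\,x\in j]\,\tfrac12\big(e_{a_i(x)}-e_{a_j(x)}\big)(Y_i-Y_j).$$
This is $N_x^2$ times the empirical covariance of $e_a$ and $Y$ among the visitors of $x$. Hence $Z_x=\mathbb E[R_x|\mathcal E]$ on $U$.

(a) Each term of $R_x$ has mean $h_x^2\phi_x=h_x\theta_x$.

(b) We have $Z_x=N_x^2\hat\phi_x$, where $\hat\phi$ is the analogue of $\phi$ in the empirical chain. Applying (8) to that chain gives $\sum_xN_x\|\hat\phi_x\|^2\le b$. Thus $\|Z\|^2\le b\max_{x\in U}N_x^3$. For $x\in U$, $N_x$ is binomial with mean at most $4$, so $\mathbb Ee^{N_x}\le e^7$. Hence $\Pr(\max_UN_x\ge7+\log S+u)\le e^{-u}$, which gives (b).

(c) Conditioning reduces variance, so it suffices to treat $\langle w,R\rangle=\sum_{i\ne j}f(i,j)$. Here $f$ is symmetric, and the variance formula for U-statistics gives
$$\operatorname{Var}\sum_{i\ne j}f(i,j)\le4b^3\,\mathbb E\big(\mathbb E[f|i]\big)^2+2b^2\,\mathbb Ef^2.\tag{9}$$
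Let $\tilde w_i(x)$ be $w(x,a_i(x))$ minus its mean under the exit law of $x$. These are martingale differences along trajectory $i$. So, for fixed numbers $u_x$,
$$\mathbb E\Big(\sum_{x\in i}u_x\tilde w_i(x)\Big)^2\le\sum_xh_xu_x^2\|w_x\|^2.\tag{10}$$
We have $f=\frac12(Y_i-Y_j)\sum_{x\in i,\,x\in j}(\tilde w_i(x)-\tilde w_j(x))$. Applying (10) with $u_x=\mathbf 1[x\in j]$, and symmetrically, gives $\mathbb Ef^2\le4\sum_xh_x^2\|w_x\|^2$. Next,
$$2\,\mathbb E[f|i]=Y_i\sum_{x\in i}h_x\tilde w_i(x)-\sum_{x\in i}h_xV(x)\tilde w_i(x)+\sum_{x\in i}h_x\langle w_x,\phi_x\rangle.$$
Let $r^2=\sum_xh_x^3\|w_x\|^2$. By (10), each of the first two terms has $L^2$ norm at most $r$.

The third term is at most $D=\sum_t\alpha_t\sigma_t$ in absolute value, where $\alpha_t$ and $\sigma_t$ are the values of $h_x\|w_x\|$ and $\sigma_x$ at the $t$-th state visited. Let $D_t$ be the partial sums. By (8),
$$\mathbb E\sum_tD_t^2\sigma_t^2=\mathbb E\sum_s(D_s^2-D_{s-1}^2)\sum_{t\ge s}\sigma_t^2\le\mathbb ED^2.$$
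Since $D^2\le2\sum_t\alpha_tD_t\sigma_t$, Cauchy–Schwarz gives $\mathbb ED^2\le2r(\mathbb ED^2)^{1/2}$. So the third term has $L^2$ norm at most $2r$. Substituting in (9) and using $bh_x\le4$ proves (c).

(d) Fix $i\ne j$, and let $x^*$ be their last common state. Exchange the two trajectories from their arrival at $x^*$ onward. This involution preserves the law of the mini-batch, $\mathcal E$, the common states, and all earlier actions. It swaps $Y_i$ and $Y_j$. So the terms of $f(i,j)$ with $x\ne x^*$ change sign, and have mean zero given $\mathcal E$.

We may therefore replace $f$ by its term at $x^*$ without changing $\mathbb E[f|\mathcal E]$. That term has second moment at most $2\sum_xq_x\|w_x\|^2$, and (9) gives (d). $\square$

**The first fold.** By Chernoff bounds, outside an event of probability $3Se^{-\ell}\le\delta/2$, all states satisfy
$$h_x\le\max(2\hat h_x,8\ell/n),\qquad\hat h_x\le\max(2h_x,8\ell/n),$$
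and all unmarked states satisfy $q_x\le\ell/n_1$. Condition on such a fold. A state of level $b$ has $bh_x\le4$. If $b<\bar b$, then $b\hat h_x>1$, so also $bh_x\ge1/2$. There are at most $3\ell$ groups.

**Safety.** Fix a group, and let $\mu$ and $\Sigma$ be the mean and covariance of $Z^{(j)}$, an average of $n/b$ independent vectors. Lemma 2 gives $\operatorname{tr}\Sigma\le cb^2\ell^3/n$ and $\|\Sigma\|\le c\kappa b/n\le cF$. Hence $\operatorname{tr}\Sigma^2\le cF^2$.

The test statistic has mean $\|\mu\|^2$ and variance $\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu\le cF(F+\|\mu\|^2)$. By Chebyshev's inequality, outside probability $cF/\tau$,
$$\big|\langle Z^{(2)},Z^{(3)}\rangle-\|\mu\|^2\big|\le\tfrac12(\tau+\|\mu\|^2).$$
On this event, passing the test implies $\|\mu\|^2\ge\tau$, and $\|\mu\|^2\ge5\tau$ implies passing it.

Since $\mu_x=b(b-1)h_x\theta_x$ on $U$, we have $\langle\mu,\theta\rangle\ge\|\mu\|^2/(4b)$. We also have
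$$\theta^\top\Sigma\theta\le c\,\frac{\kappa b}n\,\frac{\|\mu\|^2}{b^2}\le cF\,\frac{\|\mu\|^2}{b^2}.$$
For $\kappa=1$ this is Lemma 2(c). For $\kappa<1$ it is Lemma 2(d) together with $bh_x\ge1/2$. So if $\|\mu\|^2\ge\tau$, then $\langle Z^{(4)},\theta\rangle\ge\tau/(8b)$ outside probability $cF/\tau$.

As $F/\tau=\delta/(c_0\ell)$, these exceptional events have total probability at most $\delta/2$ over all groups when $c_0$ is large. Outside them, Lemma 1(b) shows that any group passing the test yields a strict improvement.

**Improvement.** By Lemma 1(a), some group has $\Gamma_U:=\sum_{x\in U}\|\theta_x\|\ge\Gamma/(3\ell)$. We show that it has $\|\mu\|^2\ge5\tau$.

If $b=\bar b$, use $h_x\ge\|\theta_x\|$ and Hölder's inequality:
$$\|\mu\|^2\ge\frac{b^4}4\sum_{x\in U}\|\theta_x\|^4\ge\frac{b^4\Gamma_U^4}{4S^3}.$$
Also $\tau\le c_0\sqrt{b\ell^3}/\delta$. It thus suffices that $b^{7/2}\ge cS^3\ell^{11/2}/(\delta\Gamma^4)$. This follows from (2), since $b\ge n/(32\ell)$ and $\Gamma\le2$.

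If $b<\bar b$, then $\|\mu_x\|\ge b\|\theta_x\|/4$, so $\|\mu\|^2\ge b^2\Gamma_U^2/(16|U|)$. It suffices that
$$n\ge c\,\ell^{9/2}\,|U|\sqrt{\kappa/b}\,\big/(\delta\Gamma^2).$$
For a marked group, $|U|\sqrt{\kappa/b}\le n_1$. For an unmarked group, $\kappa/b=\min(1/b,b^2\ell/n_1)\le(\ell/n_1)^{1/3}$, so $|U|\sqrt{\kappa/b}\le S^{6/7}\ell^{1/6}$. In both cases (2) is enough.

**Arbitrary MDPs.** Run the algorithm on the pairs $(x,t)$ with $t<T_0=\lceil H\log(nH)\rceil$. The exit at time $\min(T,T_0-1)$ is $(a_t,Y)$. These exits again form a forward Markov chain, now with
$$h_{(x,t)}\phi_{(x,t)}(a)=\gamma^t\Pr(x_t=x)\pi_b(a|x)A(x,a).$$
The norms of these vectors sum to at least $\Gamma-1/n\ge\Gamma/2$. The proof of Lemma 1(b) applies unchanged to time-dependent tilts, and so does the argument above. $\square$

### A.4 Proof of Theorem 4

Let $K=\lfloor C/3\rfloor\ge2$, $m=\lfloor(S-4)/3\rfloor$ and $p=1/H$. Set $\iota=1$ for a known baseline and $\iota=0$ for a black box.

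An algorithm can ignore trajectories, so it suffices to rule out $n$ equal to the integer part of the claimed bound. Take $c$ small and then $c'$ large. We then have $c''K\le n\le m/100$, with $c''$ as large as needed.

**Step 1: the instances.** The states, in order, are a root, $m$ *halls*, $m$ *cells* of two states each, and three absorbing states $\top,\bot,\circ$. The absorbing states pay $p$, $-p$ and $0$ at each step, so their values are $1$, $-1$ and $0$. All other rewards are $\pm p$ with equal probability.

At the root and at absorbing states, all actions act alike and the baseline is deterministic. The root leads to a uniform hall. In a hall, the baseline is uniform over the $K$ actions. We call a hall-action pair a *door*. A door leads to a random cell, as specified below, and to a uniform state of that cell.

A cell has parameters $\beta,v\in\{-1,0,1\}$. Its first state uses $(\beta,v)$ and its second uses $(\beta,-v)$. In a state using $(\beta,v)$, the baseline action $a\in\{\pm1\}$ and the next state have joint law
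$$\Pr(a,\top)=\tfrac p8(1+v),\qquad\Pr(a,\bot)=\tfrac p8(1-v),$$
$$\Pr(a,\circ)=\tfrac p4(1+a\beta),\qquad\Pr(a,\text{stay})=\tfrac{1-p}2-\iota\tfrac p4a\beta.$$
This defines both $\pi_b$ and $P$. Any other actions copy $+1$ and have baseline probability zero. If $\iota=1$, the baseline does not depend on the parameters.

Let $\gamma'=\gamma$ if $\iota=1$ and $\gamma'=1$ otherwise. The value of this state under the baseline, and under the constant action $a$, are
$$V=\frac{\gamma v/2}{1+\gamma},\qquad V_a=\frac{\gamma v/2}{1+\gamma+\gamma'a\beta/2}.$$
So the better action gains at least $1/80$ if $\beta v\ne0$, and all advantages in the state vanish if $\beta v=0$. Per entry into the state, playing $a$ constantly multiplies the occupancy of that pair by $2(1+\gamma)/(1+\gamma+\gamma'a\beta/2)\le3$. The two states of a cell have opposite baseline values. Hence all doors have $Q=0$, and $\rho(\pi_b)=0$.

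We draw the cells independently under one of two hypotheses. Each cell receives a *rate* and a *region*.

- With probability $\alpha=4n/m$, the cell is *heavy*. It has rate $1$ and parameters $(0,0)$. Its region is $1$ with probability $1/K$ and $0$ otherwise.
- Otherwise it is *light*, with region $1$ and rate $\lambda=30000\Delta n/(Km)\le n/(Km)$. Under hypothesis 0, its parameters are $(\pm1,0)$ or $(0,\pm1)$. Under hypothesis 1, they are $(\pm1,\pm1)$ or $(0,0)$. The two options are equally likely, and the signs are independent and fair.

Let $\Lambda$ be the total rate and $\Lambda_1$ the total rate of region 1. Each door is independently assigned to region 1 with probability $\Lambda_1/\Lambda$, and to region 0 otherwise. It leads to the cells of its region in proportion to their rates.

Under hypothesis 0, $A\equiv0$. Under hypothesis 1, Chernoff bounds show that the following *good event* has probability at least $0.99$:

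- the number of heavy cells is in $[3n,5n]$, and the number in region 1 is in $[3n/K,5n/K]$;
- at least $m/5$ cells have $\beta v\ne0$;
- at least a third of the halls have a door to region 1.

For the last item, the first gives $\Lambda\in[3n,6n]$ and $\Lambda_1\in[3n/K,6n/K]$. So each hall has such a door with probability at least $1-e^{-1/2}>0.39$.

Consider the policy that takes a region-1 door where possible, takes the better action in each cell state, and follows the baseline at the root and at absorbing states. Its occupancy ratios are at most $3K\le C$. On the good event it gains at least
$$\gamma^2\cdot\frac13\cdot\frac{\lambda m/5}{6n/K}\cdot\frac1{80}\ge\Delta.$$
The instance is then $(\Delta,C)$-improvable.

**Step 2: a safe algorithm rarely acts under hypothesis 0.** Let $\vartheta$ collect the transition rows of the non-absorbing states, and also their baseline rows if $\iota=0$. It ranges over the polytope $\mathcal P$ of all choices that respect the forward order. For non-absorbing $x$, put
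$$D^\pi_\vartheta(x,a)=d^\pi(x,a)-d^\pi(x)\pi_b(a|x).$$
Call $\pi$ *active* if $D^\pi_\vartheta\ne0$ for some $\vartheta\in\mathcal P$. By (4), a strictly improving policy is active.

**Lemma 3.** On each instance of hypothesis 0, an algorithm that is $\delta$-safe on forward instances returns an active policy with probability at most $2\delta$.

*Proof.* Each probability $\Pr_\pi(x_t=x,a_t=a)$ is a polynomial in $\vartheta$. For complex rows of $\ell_1$ norm at most $r\ge1$, its modulus is at most $r^{3t+2}$. Taking $r>1$ with $\gamma r^3<1$ shows that $D^\pi_\vartheta$ is analytic near $\mathcal P$. So an active policy has $D^\pi_\vartheta\ne0$ for almost every $\vartheta\in\mathcal P$.

Let the instance have parameter $\vartheta_0$ and value function $V_0$. Draw $\vartheta'$ uniformly from $\mathcal P$, and independent $\xi(x,a)$ uniformly from $[-1,1]$. For small $\eta>0$, form the forward instance with parameter $\vartheta_\eta=(1-\eta)\vartheta_0+\eta\vartheta'$. At its non-absorbing states, let the rewards be $\pm p$ with mean
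$$V_0(x)-\gamma\sum_yP(y|x,a)V_0(y)+\eta\Big(\xi(x,a)-\sum_{a'}\pi_b(a'|x)\xi(x,a')\Big),$$
where $P$ and $\pi_b$ are those of the new instance. Because $A\equiv0$ in the original instance, this mean is at most $4\eta$ in absolute value.

The baseline's value function is still $V_0$, so its performance is unchanged. By (4), a policy $\pi$ gains $\eta\langle D^\pi_{\vartheta_\eta},\xi\rangle$. For a fixed active $\pi$, this is negative with probability $1/2$.

Trajectories are absorbed in finite expected time. So, as $\eta\to0$, the law of the batch converges in total variation to the original law, uniformly in $(\vartheta',\xi)$. Averaging the safety guarantee over $(\vartheta',\xi)$ and letting $\eta\to0$ gives $\frac12\Pr(\text{active})\le\delta$. $\square$

**Step 3: reduction to independent cells.** A *visit* to a cell records the cell, the state entered, the actions taken there, and the absorbing state reached. Consider the experiment in which each cell produces a Poisson number of independent visits, with mean equal to its rate. Each visit is independently *labelled* with probability $1/K$, and a labelled visit also reveals the region.

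In random order, the unlabelled and labelled visits are prefixes of two independent i.i.d. streams. Both streams choose cells in proportion to their rates. We simulate a batch from the infinite streams. First draw $n$ uniform doors, then proceed as follows.

- A trajectory that is alone at its door takes the next unlabelled visit.
- At a shared door, the first trajectory takes the next labelled visit. Each of the others takes the next labelled visit from the same region.

Define the region of a used door as that of its first visit, and draw the regions of unused doors independently. Rewards and absorbing steps are filled in from their known laws. The instance and the batch then have exactly the joint law of Step 1.

Define a test that accepts if the simulation stays within the observed prefixes and the algorithm returns an active policy. Under hypothesis 0, it accepts with probability at most $2\delta$ by Lemma 3.

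Now consider hypothesis 1 with $\Lambda\ge3n$. The two prefixes have mean lengths at least $3n/2$ and $3n/K$. So they have lengths at least $n$ and $n/K$, outside probability $0.01$. On average, at most $n^2/(mK)$ trajectories share a door. Each consumes at most two labelled visits on average, since there are two regions. More than $n/K$ are therefore needed with probability at most $2n/m\le0.02$. The test accepts with probability at least $0.99\cdot\frac23-0.03>\frac12$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the experiment. By data processing and $\delta\le1/16$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge L/10.\tag{11}$$

**Step 4: the divergence is small.** Let $f_{\beta,v}$ be the likelihood ratio of one visit relative to the parameters $(0,0)$, and let $\mathbb E_*$ denote expectation under $(0,0)$. Each self-loop contributes a factor $1-\iota a\beta p/(2(1-p))$. The exit contributes $1+a\beta$ or $1\pm v$. Summing over the geometric number of self-loops gives
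$$\mathbb E_*[f_{\beta,v}f_{\beta',v'}]=\mathcal K(\beta\beta',vv'),\qquad\mathcal K(s,u)=\frac{1+s/2+u/2}{1-\varepsilon s},$$
where $\varepsilon=\iota p/(4(1-p))\le\iota/(2H)\le1/4$.

Let $\nu$ be the law of a light cell's parameters under hypothesis 1, minus their law under hypothesis 0. Then $\int\beta^iv^l\,d\nu$ equals $1/2$ if $i$ and $l$ are both positive and even, and $0$ otherwise. Therefore
$$I_j:=\mathbb E_*\Big(\int f_{\beta,v}^{\otimes j}\,d\nu\Big)^2=\iint\mathcal K(\beta\beta',vv')^j\,d\nu\,d\nu=\frac14\sum_{i,l\ge2\text{ even}}[s^iu^l]\,\mathcal K(s,u)^j,$$
where $[s^iu^l]$ extracts a power series coefficient.

All these coefficients are nonnegative, so $I_j\le\mathcal K(1,1)^j\le3^j$. The degree in $u$ shows that $I_0=I_1=0$. For $j\in\{2,3\}$, two numerator factors must supply $u^2$. At least $4-j$ powers of $s$ must then come from the denominator. Hence $I_2\le c\varepsilon^2$ and $I_3\le c\varepsilon$.

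For one cell, consider the outcomes with $j$ visits and a given labelling pattern, of probability $z$. The two hypotheses agree on outcomes that reveal region 0. On the others, their densities differ by at most
$$z\,\frac{\lambda^j}{j!}\Big|\int f_{\beta,v}^{\otimes j}\,d\nu\Big|.$$
The heavy component alone gives these outcomes density $z\alpha/(e\,j!)$ if no visit is labelled, and $1/K$ times this otherwise. Some visit is labelled with probability at most $j/K$. So the $\chi^2$ divergence for one cell is at most
$$\frac e\alpha\sum_{j\ge0}\frac{\lambda^{2j}}{j!}(1+j)I_j\le\frac c\alpha\big(\varepsilon^2\lambda^4+\lambda^8\big).$$

The cells are independent, $\mathrm{KL}\le\chi^2$, and $\lambda\le c\Gamma n/S$. Thus
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le c\Big(\iota\,\frac{n^3\Gamma^4}{S^2H^2}+\frac{n^7\Gamma^8}{S^6}\Big).$$
This contradicts (11) when the constant in the theorem is small enough. $\square$

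### A.5 Proof of Theorem 1

An algorithm for arbitrary MDPs is also one for forward MDPs, so Theorem 4 applies in all three parts.

*Part 1.* The first term in Theorem 4 is the smallest as soon as $S\ge H^{7/2}L/\Gamma$ and $S\ge H^2L/\Gamma^4$. Both follow from the assumption.

For the upper bound, let $n$ be a large constant times that term. Then $S^{2/3}\le n\le S$ and $H^2L\le\sqrt S$. So $n/(H^2L)\ge S^{1/6}\ge\ell^6$ once $S$ exceeds an absolute constant. The term $\sqrt{nL}$ therefore dominates the right side of (1), and (1) holds.

*Part 2.* Theorem 4 gives the lower bounds, and Theorem 3 gives $\tilde O(S^{6/7})$ in both models. If the baseline is known and $H\le S^{2/7}$, let $n$ be a large multiple of $(SH)^{2/3}$, depending on $\Gamma$ and $\delta$. For large $S$ we have $n\le S$ and $n/H^2\ge S^{2/7}\ge L\ell^6$, so (1) holds. This last argument applies to arbitrary MDPs, which proves the claim in Remark 2.

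*Part 3.* Combine Theorem 4 with the last sentence of Theorem 3. $\square$

### A.6 Proof of Proposition 1

For part 1, only changes in the $m$ middle states affect the return. One of them is seen $N_\wedge$ times with probability at most $m(n/m)^{N_\wedge}$. This must be at least $2/3$.

For part 2, choose the good action of each state independently and uniformly. The visited states contribute at most $n/m$ to the gain. Given the batch and the returned policy, the contribution of the other states is symmetric about zero. So the gain exceeds $n/m$ with probability at most $1/2$ on average over the instances, and hence on one of them. $\square$
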